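\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\textsf{poly}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tolerant Junta Testing with $2^{k^{o(1)}}$ Queries\\ and $o(k)$ Extra Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any constants $\eps_1<\eps_2$, we give an adaptive algorithm that distinguishes Boolean functions that are $\eps_1$-close to a $k$-junta from those that are $\eps_2$-far from every $(k+o(k))$-junta, using $2^{k^{O(1/\log\log k)}}$ queries. The best published bound was $2^{\tilde O(k^{1/3})}$, due to Chen, Patel and Servedio, even with $2k$ in place of $k+o(k)$. Non-adaptive algorithms need $2^{\Omega(\sqrt k)}$ queries for the same task. As a consequence, $2^{L^{o(1)}}$ queries suffice to estimate the distance from an arbitrary function to $k$-juntas, with no extra variables, for all but $o(L)$ of the values $k\le L$.
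\end{abstract}

\section{Introduction}

\noindent\textbf{Junta Testing.}
A function $f:\{\pm1\}^n\to\{\pm1\}$ is a \emph{$k$-junta} if some $k$ of its variables determine its value. Deciding from few queries whether $f$ is a $k$-junta, or differs from every $k$-junta on at least an $\eps$ fraction of inputs, is a basic problem of property testing \cite{FKRSS04}. It is well understood: for constant $\eps$, the adaptive query complexity is $\Theta(k\log k)$, however large $n$ may be \cite{Bla09,Sag18}.\medskip

\noindent\textbf{Tolerant Testing.}
In feature selection, one expects a few variables to explain a function only approximately. The matching testing model is that of Parnas, Ron and Rubinfeld \cite{PRR06}. A \emph{tolerant} tester has to accept $f$ if it is within distance $\eps_1$ of a $k$-junta, and reject $f$ if it is at distance at least $\eps_2$ from all of them. We write $\eps=\eps_2-\eps_1$ for the gap.\medskip

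\noindent\textbf{Previous Results on Tolerant Junta Testing.}
For a constant gap, De, Mossel and Neeman \cite{DMN19} gave a tester with $2^k\poly(k)$ queries. Iyer, Tal and Whitmeyer \cite{ITW21} lowered this to $2^{\tilde O(\sqrt k)}$, and Nadimpalli and Patel \cite{NP24} achieved the same bound non-adaptively. For non-adaptive testers this is optimal \cite{PRW22,CDLNS24,NP24}. Chen, Patel and Servedio \cite{CPS25} then showed that adaptivity helps, with a tester that makes $2^{\tilde O(k^{1/3})}$ queries.

Adaptive lower bounds are far smaller. Chen and Patel \cite{CP23} proved a bound of $k^{\Omega(\log(1/\eps))}$ and explained why their method cannot go further. Tal and Yuan \cite{TY26} proved a bound of the same shape in another range of parameters. Whether adaptive testers need $2^{k^{\Omega(1)}}$ queries is the main open question about the problem.\medskip

\noindent\textbf{Relaxed Tolerant Junta Testing.}
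A \emph{$(k,k',\eps_1,\eps_2)$-tester} has to accept functions that are $\eps_1$-close to a $k$-junta and reject functions that are $\eps_2$-far from all $k'$-juntas, each with probability at least $2/3$. Polynomially many queries suffice when $k'=4k$ and $\eps_2\ge16\eps_1$ \cite{BCELR19}, and for arbitrary thresholds when $k'$ is of order $k/\eps^2$ \cite{ITW21}. For $k'=(1+\gamma)k$ with small $\gamma$, Chen and Patel \cite{CP23} proved a lower bound of $(1/\gamma)^{\Omega(\log(1/\eps))}$. In this range no published algorithm, as far as we know, does better than the testers for $k'=k$.\medskip

\noindent\textbf{Our Contribution.}
We show that a vanishing fraction of extra variables brings the exponent below every power of $k$.

\begin{theorem}\label{thm:main}
Let $\gamma\le 1$, and suppose that $\gamma$ and $\eps_2-\eps_1$ are at least $2^{-(\log k)^{1/3}}$. There is an adaptive $(k,(1+\gamma)k,\eps_1,\eps_2)$-tester that makes
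\[2^{k^{O(1/\log\log k)}}\]
queries.
\end{theorem}

The slack and the gap may even be polynomially small.

\begin{theorem}\label{thm:poly}
For every $\delta>0$ there is a $c>0$ such that, whenever $\eps_2-\eps_1\ge k^{-c}$, there is an adaptive $(k,k+k^{1-c},\eps_1,\eps_2)$-tester that makes $2^{O(k^\delta)}$ queries.
\end{theorem}

In the setting of Theorem~\ref{thm:poly} with gap $k^{-c}$, the lower bound of \cite{CP23} is $k^{\Omega(\log k)}$, so a superpolynomial cost is unavoidable. Adaptivity is also necessary. The known non-adaptive lower bound of $2^{\Omega(\sqrt k)}$ survives even when $k'=1.25k$, as we verify in Section~\ref{sec:barriers}. By contrast, Theorem~\ref{thm:main} shows that any adaptive $2^{k^{\Omega(1)}}$ lower bound at a constant gap must break down when $o(k)$ extra variables are allowed.

The distance to $k$-juntas is monotone in $k$, so it can drop sharply in only a few places. This lets us remove the slack for almost every $k$.

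\begin{theorem}\label{thm:most}
Fix $\eps\in(0,1)$. There is an algorithm that, given $L$ and query access to any $f:\{\pm1\}^n\to\{\pm1\}$, makes $2^{L^{O(1/\log\log L)}}$ queries and outputs numbers $d_1,\dots,d_L$. With probability at least $2/3$, for all but $L/\log L$ values of $k\le L$, the number $d_k$ is within $\eps$ of the distance from $f$ to $k$-juntas.
\end{theorem}

These results concern queries only, and we make no claim about running time. They leave open the case $k'=k$ for a worst-case value of $k$.

Our starting point is the view of \cite{CPS25} that a junta tester is looking for a set $J$ that contains much of the Fourier spectrum of $f$. We reduce this search to a two-player problem. Alice holds a set $S$ drawn from a model of the spectrum, Bob holds an independent candidate $J$, and they look for an element of $S\setminus J$. In general this is set disjointness, which needs polynomial communication. The slack allows us to enlarge $J$ until further variables would capture little additional weight. Hall's theorem then assigns to every $S\not\subseteq J$ a witness in $S\setminus J$ whose distribution is nearly independent of $J$.

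The main step is to show that, under this condition, $k^{o(1)}$ communication suffices. Consider the graph that joins two random elements of $S$. If it has few large eigenvalues, a short message from Bob steers Alice's samples toward the witness. If it has many, it contains small sets that expand poorly, and the players either recurse inside one of them or learn to avoid it. This dichotomy comes from the algorithm of Arora, Barak and Steurer for unique games \cite{ABS15} (see also \cite{Kol11,Ste10}).\medskip

\noindent\textbf{Notation.}
Logarithms are to base $2$. We write $\calJ_k$ for the class of functions that depend on at most $k$ variables. Norms of functions on $\{\pm1\}^n$ are taken under the uniform distribution. We set
\[\corr_k(f):=\max_{|U|\le k}\big\|\E[f\mid x_U]\big\|_1=1-2\dist(f,\calJ_k).\]
For a distribution $\mu$ and a function $h$, we write $\mu(h)$ for the mean of $h$ under $\mu$. For sets $A$ and $S$, we let $\chi_A(S)$ be $1$ if $S\subseteq A$ and $0$ otherwise, so that $\chi_A\chi_B=\chi_{A\cap B}$.

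\section{Upper Bounds for Relaxed Tolerant Junta Testing}\label{sec:tester}

All three theorems follow from a single tradeoff.

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $C\ge2$ with the following property. Let $k,j\ge1$ be integers, $0<\gamma\le1$, $0\le\eps_1<\eps_2\le1$ and $\eps=\eps_2-\eps_1$. There is an adaptive $(k,(1+\gamma)k,\eps_1,\eps_2)$-tester whose number of queries is at most
\[\exp\Big(k^{1/j}\cdot\big(2/(\gamma\eps)\big)^{C^j}\Big).\]
\end{theorem}

We fix these parameters for the rest of the section. To remove the dependence on $n$, we follow \cite{FKRSS04,Bla09} and place each variable independently into one of $N$ blocks, chosen uniformly. For $J\subseteq[N]$, let $E_Jf$ be the conditional expectation of $f$ given the variables in the blocks of $J$. Every partition has a set $J$ with $|J|\le k$ and $\|E_Jf\|_1\ge\corr_k(f)$. The converse, which we prove in Appendix~\ref{app:two}, holds approximately.

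\begin{lemma}\label{lem:hash}
For a suitable $N=\poly(k/\eps)$, with probability at least $0.9$ every $J\subseteq[N]$ with $|J|\le2k$ satisfies $\|E_Jf\|_1\le\corr_{|J|}(f)+\eps$.
\end{lemma}

For $S\subseteq[N]$, let $f_S$ be the sum of the Fourier terms of $f$ whose variables meet exactly the blocks in $S$. Then $\mu_f(S):=\|f_S\|_2^2$ is a probability distribution on subsets of $[N]$. For a real function $g$ on these subsets, put
\[M_gf:=\sum_{S\subseteq[N]}g(S)f_S.\]
We have $M_{\chi_J}f=E_Jf$ and $\|M_gf\|_2^2=\mu_f(g^2)$.

The functions $g$ that we use come from protocols of the following kind. Alice holds $S\subseteq[N]$ and Bob holds $J\subseteq[N]$. A \emph{scan protocol} of length $\ell$ consists of at most $\ell$ steps. The transcript so far determines the next step, which has one of two forms:
\begin{enumerate}
\item An ordered list of distinct elements of $[N]$ is specified. Alice announces the first one that lies in $S$, or says that there is none.
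\item A Boolean function of $J$ is specified, and Bob sends its value.
\end{enumerate}
The protocol \emph{catches} $(S,J)$ if Alice announces an element outside $J$ at some step. We let $g_J(S)$ be $0$ if $(S,J)$ is caught and $1$ otherwise. A pair with $S\subseteq J$ is never caught, so $g_J\ge\chi_J$ pointwise.

Given a distribution $\mu$ on subsets of $[N]$, call $J$ \emph{closed for $\mu$} if
\[\mu(\chi_{J\cup B})-\mu(\chi_J)\le\frac{|B|}{\gamma k}\qquad\text{for every }B\subseteq[N].\]
The heart of the paper is that closed sets have short protocols.

\begin{lemma}\label{lem:closed}
Let $\mu$ be a distribution on subsets of $[N]$, and let $\nu$ be a distribution on sets of size at most $2k$ that are closed for $\mu$. Let $0<\delta<1$ and $K=400/(\gamma\delta^2)$. For every integer $j\ge1$ there is a scan protocol of length at most $k^{3/j}K^{3\cdot256^j}$ such that
\[\E_{\bJ\sim\nu}\big[\mu(g_{\bJ}-\chi_{\bJ})\big]\le\delta.\]
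\end{lemma}

We prove Lemma~\ref{lem:closed} in Section~\ref{sec:protocols}. To apply it, we define the \emph{closure} $\bar J$ of $J$ to be a superset of $J$ that maximizes $\mu(\chi_{\bar J})-|\bar J|/(\gamma k)$. (A penalized objective of this type also appears in \cite{BCELR19}.) By maximality, $\bar J$ is closed for $\mu$. Comparing $\bar J$ with $J$ gives $|\bar J|\le|J|+\gamma k$. This is the only use of the extra variables.

Next, we show that a short protocol lets us examine all candidates with the same queries.

\begin{lemma}\label{lem:estimate}
Consider a scan protocol of length $\ell\ge1$, and let $\xi,\beta\in(0,1/2)$. Using
\[(2N+2)^{O(\ell)}\cdot\poly(1/\xi,\log(1/\beta))\]
queries, we can estimate $\|M_{g_J}f\|_1$ to within $\xi$ for all $J\subseteq[N]$ simultaneously, with failure probability at most $\beta$. The same bound holds for estimating $\|E_Jf\|_1$ for one given $J$.
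\end{lemma}

\begin{proof}
Consider a scan of the list $a_1,\dots,a_t$, and put $A_p=[N]\setminus\{a_1,\dots,a_p\}$. The indicator that Alice announces $a_p$ is $\chi_{A_{p-1}}-\chi_{A_p}$, and the indicator that she announces nothing is $\chi_{A_t}$. So the indicator that $S$ is consistent with a given complete transcript is a signed sum of at most $2^\ell$ functions $\chi_A$. There are at most $(N+1)^\ell$ transcripts. The function $g_J$ is the sum of these indicators over the transcripts that agree with Bob's answers on $J$ and announce only elements of $J$.

Let $W=(2N+2)^\ell$. We have found a family $\mathcal A$ of at most $W$ sets such that, for every $J$,
\[M_{g_J}f=\sum_{A\in\mathcal A}c_{J,A}\,E_Af\qquad\text{with known coefficients satisfying}\qquad\sum_{A}|c_{J,A}|\le W.\]
In particular, $|M_{g_J}f|\le W$ everywhere. Draw $O(W^2\xi^{-2}(N+\log(1/\beta)))$ uniform points. By Hoeffding's inequality and a union bound, except with probability $\beta/2$, the average of $|M_{g_J}f|$ over these points is within $\xi/2$ of $\|M_{g_J}f\|_1$ for every $J$.

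For each of these points $x$ and each $A\in\mathcal A$, we estimate $E_Af(x)$ to within $\xi/(2W)$ by repeatedly resampling the variables outside the blocks of $A$. With $\poly(W,N,1/\xi,\log(1/\beta))$ queries, all of these estimates are accurate except with probability $\beta/2$. They determine every value $M_{g_J}f(x)$ to within $\xi/2$. The last claim of the lemma is the same argument with $\mathcal A=\{J\}$.
\end{proof}

The tester does not know $\mu_f$. It keeps a model of $\mu_f$ and corrects it by multiplicative weights, in the manner of \cite{HR10}. The following standard fact is immediate from Hoeffding's bound $\ln\pi(e^{\eta h})\le\eta\pi(h)+\eta^2/2$.

\begin{lemma}\label{lem:reweight}
Let $\pi$ be a distribution on a finite set, let $h$ take values in $[-1,1]$, and let $\pi'$ be the distribution proportional to $\pi e^{\eta h}$. For every $a$ in the support of $\pi$,
\[\ln\frac{\pi'(a)}{\pi(a)}\ge\eta\big(h(a)-\pi(h)\big)-\frac{\eta^2}{2}.\]
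\end{lemma}

These are all the ingredients of the tester.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Draw the random partition, and assume that the conclusion of Lemma~\ref{lem:hash} holds. Put $\alpha=1-2\eps_1$. If $f$ is $\eps_1$-close to a $k$-junta, then some $J^*$ of size at most $k$ has $\|E_{J^*}f\|_1\ge\alpha$. If $f$ is $\eps_2$-far from all $(1+\gamma)k$-juntas, then every $J$ of size at most $(1+\gamma)k$ has $\|E_Jf\|_1\le\alpha-\eps$.

Let $\eta=\eps^2/16$. The tester keeps a family $\calU$, which starts as all subsets of $[N]$ of size at most $k$. It also keeps a distribution $\mu$, which starts as the uniform distribution on all subsets of $[N]$. It repeats the following steps.
\begin{enumerate}
\item If $\calU$ is empty, reject.
\item Form the closure $\bar J$ of every $J\in\calU$ with respect to $\mu$. Let $\nu$ be the distribution of $\bar J$ for a uniform $J\in\calU$. By exhaustive search, find the protocol of Lemma~\ref{lem:closed} with $\delta=\eta/2$ and with $4j$ in place of $j$. Let
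\[\calU'=\{J\in\calU:\mu(g_{\bar J}-\chi_{\bar J})\le\eta\}.\]
\item Estimate $\|M_{g_{\bar J}}f\|_1$ to within $\eps/8$ for all $J\in\calU'$. If every estimate is below $\alpha-\eps/8$, remove $\calU'$ from $\calU$ and return to Step 1.
\item Otherwise, take a $J\in\calU'$ whose estimate is at least $\alpha-\eps/8$. Estimate $\|E_{\bar J}f\|_1$ to within $\eps/8$, and accept if the result is at least $\alpha-3\eps/4$.
\item Otherwise, put $h=g_{\bar J}-\chi_{\bar J}$, and replace $\mu$ by the distribution proportional to $\mu e^{\eta h}$.
\end{enumerate}

Suppose that all estimates are accurate. We first bound the number of iterations. Markov's inequality gives $|\calU'|\ge|\calU|/2$, so there are at most $N+1$ removals. Whenever Step 5 is reached,
\[\|M_hf\|_2\ge\|M_hf\|_1\ge\|M_{g_{\bar J}}f\|_1-\|E_{\bar J}f\|_1\ge\Big(\alpha-\frac\eps4\Big)-\Big(\alpha-\frac{5\eps}8\Big)=\frac{3\eps}8.\]
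As $h$ takes values in $\{0,1\}$, this gives $\mu_f(h)\ge2\eta$. On the other hand, $\mu(h)\le\eta$. By Lemma~\ref{lem:reweight}, the update lowers the relative entropy $D(\mu_f\|\mu)$ by at least $\eta^2/2$. This quantity is nonnegative and starts at no more than $N\ln2$. Hence the tester halts within $4N/\eta^2$ iterations.

If the tester accepts, it has found a set $\bar J$ of size at most $(1+\gamma)k$ with $\|E_{\bar J}f\|_1\ge\alpha-7\eps/8$. So it rejects in the far case. For the close case, note that $\chi_Jg_{\bar J}=\chi_J$ for every $J$, whatever the current $\mu$ is. Conditional expectation does not increase the $L_1$ norm, and so
\[\|M_{g_{\bar J}}f\|_1\ge\|E_JM_{g_{\bar J}}f\|_1=\|E_Jf\|_1.\]
Thus $J^*$ is never removed from $\calU$, and the tester can halt only by accepting.

We cut the tester off after $4N/\eta^2$ iterations, and we use Lemma~\ref{lem:estimate} with $\beta=\eta^2/(80N)$. The total probability of error is then at most $0.1+0.1<1/3$. With $K=400/(\gamma\delta^2)\le(2/(\gamma\eps))^{O(1)}$, the logarithm of the number of queries is
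\[O\Big(k^{3/(4j)}\,K^{3\cdot256^{4j}}\,\ln(2k/\eps)\Big).\]
Since $\ln k\le4j\,k^{1/(4j)}$, this is within the stated bound when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}]
For Theorem~\ref{thm:main} we may assume that $k$ is large. Take $j=\lfloor\log_C\sqrt{\log k}\rfloor$. Then $k^{1/j}=k^{O(1/\log\log k)}$, and $(2/(\gamma\eps))^{C^j}\le2^{O((\log k)^{5/6})}$ is of lower order. For Theorem~\ref{thm:poly}, take $j=\lceil2/\delta\rceil$, $c=\delta/(4C^j)$ and $\gamma=k^{-c}$. Each of the two factors in the exponent is then $O(k^{\delta/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
We may assume that $L$ is large. Let $\gamma=\eps/\log L$ and $j=\lfloor\log_C\sqrt{\log L}\rfloor$. For every $k\le L$ and $t=0,1,\dots,\lceil2/\eps\rceil$, run the tester of Theorem~\ref{thm:tradeoff} with thresholds $t\eps/4$ and $(t+1)\eps/4$. Take majorities of $O(\log L)$ runs, so that with probability at least $2/3$ all answers are valid. Output $d_k=t\e ps/4$ for the least $t$ that is accepted. Writing $\Delta_k=\dist(f,\calJ_k)\le1/2$ and $s=\lfloor\gamma L\rfloor$, we have
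\[\Delta_{k+s}-\eps/4\le d_k\le\Delta_k+\eps/4.\]
The terms of $\sum_{k\le L}(\Delta_k-\Delta_{k+s})$ are nonnegative, and the sum telescopes to at most $s/2$. So at most $s/\eps\le L/\log L$ of the terms exceed $\eps/2$. For every other $k$ we have $|d_k-\Delta_k|\le\eps$.
\end{proof}

\section{Short Protocols for Closed Sets}\label{sec:protocols}

We first isolate the property of closed sets that we use. An \emph{instance} over a nonempty set $V\subseteq[N]$ is a distribution on triples $(\bS,\bJ,\bi)$ in which $\bi\in(\bS\cap V)\setminus\bJ$ always holds. We call $\bi$ the \emph{witness}. It is not given to either player. The instance is \emph{$K$-bounded} if there is a distribution $\mu$ such that, for every $J$ of positive probability and all $S$ and $a$,
\begin{equation}\label{eq:bounded}
\Pr[\bS=S\mid\bJ=J]\le K\mu(S)\qquad\text{and}\qquad\Pr[\bi=a\mid\bJ=J]\le\frac K{|V|}.
\end{equation}
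A \emph{randomized} scan protocol is a distribution over scan protocols.

\begin{lemma}\label{lem:bounded}
Let $K\ge400$ and $q\ge1$, and let $j\ge0$ be an integer. For every $K$-bounded instance over a set $V$ of size at most $q^j$, some randomized scan protocol of length at most $q^3K^{256^j}$ catches $(\bS,\bJ)$ with probability at least $K^{-256^j}$.
\end{lemma}

Lemma~\ref{lem:closed} follows by applying this repeatedly to the pairs that have not yet been caught.

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Let $J$ be closed. Take any family of sets $S\not\subseteq J$, and let $B$ be the union of the differences $S\setminus J$ over this family. The family has $\mu$-measure at most $\mu(\chi_{J\cup B})-\mu(\chi_J)\le|B|/(\gamma k)$. By the max-flow min-cut theorem, there is a randomized rule that assigns to each $S\not\subseteq J$ a witness in $S\setminus J$, in such a way that each element receives total $\mu$-measure at most $1/(\gamma k)$.

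Let $V=\{a:\Pr_{\bJ\sim\nu}[a\in\bJ]\ge\delta/4\}$. Then $|V|\le8k/\delta$, and we put $q=(8k/\delta)^{1/j}$. Our protocol starts by scanning $[N]\setminus V$. The announced element depends only on $S$. So under $\mu\times\nu$, the uncaught pairs with $S\not\subseteq V$ have measure at most $\delta/4$.

Suppose that, for the protocol built so far, the uncaught pairs with $S\not\subseteq J$ have measure more than $\delta$. Among these pairs, keep those with $S\subseteq V$. Then discard each $J$ whose remaining sets $S$ have $\mu$-measure below $\delta/4$. At least $\delta/2$ of the measure remains. Condition $\mu\times\nu$ on the remaining pairs, and draw a witness by the rule above. This instance over $V$ satisfies
\[\Pr[\bS=S\mid\bJ=J]\le\frac4\delta\,\mu(S)\qquad\text{and}\qquad\Pr[\bi=a\mid\bJ=J]\le\frac4{\delta\gamma k}\le\frac{32}{\gamma\delta^2|V|},\]
so it is $K$-bounded. Apply Lemma~\ref{lem:bounded}, fix the best choice of randomness, and append the resulting protocol to ours. The uncaught measure drops by at least $(\delta/2)K^{-256^j}$.

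This can happen at most $(2/\delta)K^{256^j}$ times. Since $2/\delta\le K$ and $q^3\le k^{3/j}K^3$, the final length is at most $1+k^{3/j}K^{4+2\cdot256^j}\le k^{3/j}K^{3\cdot256^j}$.
\end{proof}

\subsection{Protocols for Bounded Instances}

We turn to Lemma~\ref{lem:bounded}. The first tool says that a graph whose small sets expand well has few large eigenvalues. The statement and its proof by traces are variants of those in \cite{ABS15,Ste10}. We need a version in which the expansion depends on the size of the set.

\begin{lemma}\label{lem:spectral}
Let $q\ge1$ and $0<\lambda\le1/2$, and let $j\ge1$ be an integer. Let $m$ be a measure of total mass at most $1$ on a finite set $Y$, with $m(a)\ge1/(2q^j)$ for all $a$. Let $e$ be a symmetric positive semidefinite matrix on $Y$ with nonnegative entries and $\sum_be(a,b)\le m(a)$. Suppose that for every $r\in\{1,\dots,j-1\}$ and every $Z\subseteq Y$ with $m(Z)\le1/(2q^r)$,
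\[e(Z,Z):=\sum_{a,b\in Z}e(a,b)\le\theta_r\,m(Z),\qquad\text{where }\theta_r=\tfrac14\lambda^{2^{r+2}}.\]
Then the operator $(Qg)(a)=\sum_be(a,b)g(b)/m(a)$ has at most $162q^2\lambda^{-2j}$ eigenvalues that are at least $\lambda$, counted with multiplicity.
\end{lemma}

\begin{proof}
All norms are taken with respect to $m$. The operator $Q$ is self-adjoint, preserves nonnegativity, does not increase the $L_1$ norm, and has eigenvalues in $[0,1]$. Fix $r\in\{1,\dots,j-1\}$ and write $\kappa_r=\lambda^{2^r}$.

First let $g\ge0$ have support of measure at most $1/(2q^r)$, and put $Z_s=\{g>s\}$. Then
\[\langle g,Qg\rangle=2\iint_{0<s<t}e(Z_s,Z_t)\,ds\,dt.\]
The integrand is at most $e(Z_s,Z_s)\le\theta_rm(Z_s)$, and it is also at most $m(Z_t)$. We use the first bound when $t\le s/\sqrt{\theta_r}$ and the second otherwise. As $\int_0^\infty2s\,m(Z_s)\,ds=\|g\|_2^2$, this gives
\[\|Qg\|_2^2\le\langle g,Qg\rangle\le2\sqrt{\theta_r}\,\|g\|_2^2=\kappa_r^2\|g\|_2^2.\]

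Now take any $g\ge0$ with $\|g\|_1\le1$, and split it according to whether $g>2q^r$. The large part has support of measure at most $1/(2q^r)$. The small part has $L_2$ norm at most $\sqrt{2q^r}$. Therefore $\|Qg\|_2\le\kappa_r\|g\|_2+\sqrt{2q^r}$. Iterating, and using $\kappa_r\le1/2$, we get
\[\|Q^tg\|_2\le\kappa_r^t\|g\|_2+2\sqrt{2q^r}.\]
In particular, $t_r=\lceil\ln(3\sqrt q)/(2^r\ln(1/\lambda))\rceil$ applications of $Q$ take a norm of at most $3\sqrt{2q^{r+1}}$ to a norm of at most $3\sqrt{2q^r}$.

For $a\in Y$, the function $\delta_a=\mathbf 1_{\{a\}}/m(a)$ has $\|\delta_a\|_1=1$ and $\|\delta_a\|_2\le\sqrt{2q^j}$. Applying the previous paragraph for $r=j-1,\dots,1$ in turn gives $\|Q^t\delta_a\|_2^2\le18q$, where
\[t=\sum_{r=1}^{j-1}t_r\le j+\frac{\ln(3\sqrt q)}{\ln(1/\lambda)}.\]
Hence $\tr Q^{2t}=\sum_am(a)\|Q^t\delta_a\|_2^2\le18q$. Each eigenvalue that is at least $\lambda$ contributes at least $\lambda^{2t}\ge\lambda^{2j}/(9q)$ to this trace, and the bound follows.
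\end{proof}

The next lemma lists the options available in one round of the protocol. In it, $\bu$ stands for what Alice knows, and $\pi_{\bu}$ is her current guess for the distribution of the witness. From now on we write
\[\rho_r:=K^{-30\cdot2^r}.\]

\begin{lemma}\label{lem:round}
Let $K\ge400$, $q\ge1$, $j\ge1$ and $|V|\le q^j$. Let $(\bu,\bJ,\bi)$ be finitely supported with $\bi\in V\setminus\bJ$. Suppose that some distribution $\mu'$ satisfies, for every $J$ of positive probability and all $u$ and $a$,
\[\Pr[\bu=u\mid\bJ=J]\le K\mu'(u)\qquad\text{and}\qquad\Pr[\bi=a\mid\bJ=J]\le K/|V|.\]
For every $u$, let $\pi_u$ be a distribution on $V$. Given $(\bu,\bJ,\bi)$, draw $\bi'$ and $\bi''$ independently from $\pi_{\bu}$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $\Pr[\bi'\notin\bJ]\ge K^{-2}$.
\item[(b)] For some $r\in\{1,\dots,j-1\}$ there is a family $\calZ$ of disjoint subsets of $V$, each of size at most $q^{j-r}$, such that $\bi'$ and $\bi''$ lie in a common member of $\calZ$ with probability at least $2\rho_r$.
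\item[(c)] There are functions $h_J:V\to[0,1]$, each specified by at most $q^2K^{12j+2}$ bits as an entry of a list that does not depend on $J$, such that $\E[h_{\bJ}(\bi')-h_{\bJ}(\bi)]\ge K^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take norms with respect to the probability measure
\[m(a)=\frac12\Big(\frac1{|V|}+\sum_u\mu'(u)\pi_u(a)\Big).\]
Given $\bJ=J$, the distributions of $\bi$ and of $\bi'$ are both pointwise at most $2Km$. Let $G$ be the set of $u$ with $\Pr[\bu=u]\ge\mu'(u)/2$, so that $\Pr[\bu\in G]\ge1/2$. Define
\[e(a,b)=\frac12\sum_{u\in G}\mu'(u)\pi_u(a)\pi_u(b).\]
This matrix is positive semidefinite, its row sums are at most $m$, and $e(a,b)\le\Pr[\bi'=a,\bi''=b]$.

Put $\lambda=K^{-6}$, so that $\theta_r=K^{-24\cdot2^r}/4$. Start with $Y=V$. As long as some $r\in\{1,\dots,j-1\}$ and some $Z\subseteq Y$ have $m(Z)\le1/(2q^r)$ and $e(Z,Z)>\theta_rm(Z)$, remove $Z$ from $Y$ and say that it has type $r$. A set of type $r$ has size at most $2|V|m(Z)\le q^{j-r}$.

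Suppose that the removed sets have total measure more than $\lambda$. Then for some $r$, the family $\calZ$ of sets of type $r$ has total measure at least $2^{-r}\lambda$. Hence
\[\sum_{Z\in\calZ}\Pr[\bi',\bi''\in Z]\ge\sum_{Z\in\calZ}e(Z,Z)\ge2^{-r-2}K^{-6-24\cdot2^r}\ge2\rho_r,\]
which is (b).

We may therefore assume that $m(V\setminus Y)\le\lambda$. We also assume that (a) fails, and we prove (c). Consider the functions
\[\phi_J(a)=\frac{\Pr[\bu\in G,\ \bi'=a\mid\bJ=J]}{2Km(a)}\in[0,1].\]
They distinguish Alice's sample from the witness. Indeed, by Cauchy--Schwarz,
\[\E[\phi_{\bJ}(\bi')]\ge2K\,\E\|\phi_{\bJ}\|_2^2\ge2K\big(\E\|\phi_{\bJ}\|_1\big)^2=\frac{\Pr[\bu\in G]^2}{2K}\ge\frac1{8K}.\]
On the other hand, $\bi$ always lies outside $\bJ$, and so
\[\E[\phi_{\bJ}(\bi)]\le\E\Big[\sum_{a\notin\bJ}2Km(a)\phi_{\bJ}(a)\Big]\le\Pr[\bi'\notin\bJ]<K^{-2}\le\frac1{16K}.\]

It remains to compress $\phi_J$. Apply Lemma~\ref{lem:spectral} to the restrictions of $m$ and $e$ to $Y$. Let $H$ be the span of the eigenfunctions with eigenvalue at least $\lambda$, extended by zero outside $Y$. Then $\dim H\le162q^2K^{12j}$. If $g$ is supported on $Y$ and orthogonal to $H$, then
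\[|\langle\phi_J,g\rangle|=\frac1{2K}\Big|\sum_{u\in G}\Pr[\bu=u\mid\bJ=J]\,\pi_u(g)\Big|\le\frac12\Big(\sum_{u\in G}\mu'(u)\pi_u(g)^2\Big)^{1/2}\le\sqrt{\langle g,Qg\rangle}\le\sqrt\lambda\,\|g\|_2.\]
The part of $\phi_J$ outside $Y$ also has norm at most $\sqrt\lambda$. So $\phi_J$ is within $2\sqrt\lambda$ of its projection onto $H$, and this projection lies in the unit ball of $H$.

The unit ball of $H$ has a $\sqrt\lambda$-net of size at most $(3K^3)^{\dim H}$. A point of the net can be specified with at most $q^2K^{12j+2}$ bits. Let $h_J$ be a point of the net nearest to $\phi_J$, truncated pointwise to $[0,1]$. Then $\|h_J-\phi_J\|_2\le3K^{-3}$. Using the pointwise bound $2Km$ on the distributions of $\bi$ and $\bi'$, we conclude that
\[\E[h_{\bJ}(\bi')-h_{\bJ}(\bi)]\ge\frac1{16K}-2\cdot2K\cdot3K^{-3}\ge K^{-2}.\qedhere\]
\end{proof}

To turn these options into a protocol, we use the fact that one randomized scan can sample from Alice's set. Given positive weights $w$ on $V$, draw independent exponential variables with rates $w(a)$, and list $V$ in increasing order of these variables. The first element of $S$ in this list is distributed on $S\cap V$ in proportion to $w$.

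\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
We use induction on $j$, for all $K\ge400$ at once. If $j=0$, then $V=\{\bi\}$ and one scan suffices. So let $j\ge1$. By conditioning, we may assume that the distribution $\mu$ in \eqref{eq:bounded} is supported on sets that meet $V$. Put
\[\eta=K^{-15\cdot2^j}\qquad\text{and}\qquad R=\lceil4jq/\eta^2\rceil.\]
Note that $\eta\le K^{-2}$, and that $\eta\le\rho_r$ for all $r\le j-1$.\medskip

\noindent\emph{The first phase.}
The players keep a weight function $w:V\to(0,\infty)$, which starts as the constant $1$. They play at most $R$ rounds. A \emph{branch} consists of a round number together with the bits that Bob has sent before that round. The action taken in a round, including the rule by which Bob computes his message from $J$, will depend only on the branch. Alice's announcements affect only $w$. Consequently, the sequence of branches visited is a function of $\bJ$ alone.

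Fix a branch, and condition on reaching it. Let $\bu$ consist of $\bS$ and Alice's announcements so far. On this branch $\bu$ determines $w$, and we let $\pi_{\bu}$ be the distribution on $\bS\cap V$ proportional to $w$. Given $(\bS,\bJ,\bi)$, the distribution of the announcements depends only on $\bS$ and the branch. Let $\mu'$ be the distribution that $\bu$ would have if $\bS$ were drawn from $\mu$ and Bob's bits were fixed to those of the branch. Since we have conditioned only on an event about $\bJ$, the bounds \eqref{eq:bounded} give the hypotheses of Lemma~\ref{lem:round}.

On this branch the players follow the first rule below that applies. All probabilities are conditioned on the branch.
\begin{enumerate}
\item If (a) holds, they stop the phase.
\item Suppose that for some $r\in\{1,\dots,j-1\}$ there is a family $\calZ$ of disjoint subsets of $V$, each of size at most $q^{j-r}$, such that $\bi$ and $\bi'$ lie in a common member with probability at least $\rho_r$. Then they stop the phase.
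\item If (b) holds, Alice announces a sample $\bi'\sim\pi_{\bu}$. Let $h$ be the indicator of the member of the family in (b) that contains $\bi'$, or zero if there is none. They replace $w$ by $we^{-\eta h}$.
\item Otherwise (c) holds. Bob sends $h=h_{\bJ}$, and they replace $w$ by $we^{-\eta h}$.
\end{enumerate}

Under Rule 3, the mean of $\pi_{\bu}(h)$ is at least $2\rho_r$ by (b). The mean of $h(\bi)$ is below $\rho_r$, because Rule 2 did not apply. Together with (c), this shows that
\[\E[\pi_{\bu}(h)-h(\bi)]\ge\eta\]
under both Rule 3 and Rule 4. By Lemma~\ref{lem:reweight} applied to $-h$, either update lowers the conditional mean of $\ln(1/\pi_{\bu}(\bi))$ by at least $\eta^2/2$.

Now remove the conditioning, and consider the potential $\E[\ln(1/\pi_{\bu}(\bi))]$, with the weights frozen once the phase stops. It is nonnegative, and it starts at no more than $\ln|V|\le jq$. If the players complete all $R$ rounds without stopping with probability $p$, then every round lowers the potential by at least $p\eta^2/2$. Hence $Rp\eta^2/2\le jq$. So the phase stops by Rule 1 or Rule 2 with probability at least $1/2$. If it does not stop, the protocol ends. The length of the phase is at most
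\[R\cdot q^2K^{12j+2}\le5j\,q^3K^{30\cdot2^j+12j+2}\le q^3K^{40\cdot2^j}.\]

\noindent\emph{The second phase.}
Condition on a branch at which the first phase stops. Alice announces a fresh sample $\bi'\sim\pi_{\bu}$. If the phase stopped by Rule 1, this catches $(\bS,\bJ)$ with probability at least $K^{-2}$.

Suppose that it stopped by Rule 2, with parameter $r$ and family $\calZ$. For $Z\in\calZ$, let $p_Z=\sum_u\mu'(u)\pi_u(Z)$. We may discard the members with $p_Z=0$. Call the pair $(J,Z)$ \emph{good} if
\begin{equation}\label{eq:good}
\Pr[\bi,\bi'\in Z\mid\bJ=J]\ge\frac{\rho_r}4\Big(\frac{|Z|}{|V|}+p_Z\Big).
\end{equation}
Let $\mathcal E_Z$ be the event that $\bi,\bi'\in Z$ and $(\bJ,Z)$ is good. The members of $\calZ$ are disjoint, so the right side of \eqref{eq:good} sums over $Z$ to at most $\rho_r/2$. The disjoint events $\mathcal E_Z$ therefore have total probability at least $\rho_r/2$.

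When $\mathcal E_Z$ has positive probability, let $\calD_Z$ be the distribution of $(\bS,\bJ,\bi)$ given $\mathcal E_Z$. This is an instance over $Z$, and we claim that it is $(4K/\rho_r)$-bounded. Define a distribution $\mu_Z$ by letting $\mu_Z(S)$ be the sum of $\mu'(u)\pi_u(Z)/p_Z$ over all $u$ in which Alice's set is $S$. Before conditioning on $\mathcal E_Z$, we have
\[\Pr[\bS=S,\ \bi'\in Z\mid\bJ=J]\le Kp_Z\,\mu_Z(S)\qquad\text{and}\qquad\Pr[\bi=a\mid\bJ=J]\le\frac K{|V|}.\]
Dividing by the lower bound \eqref{eq:good} gives, for every $J$ of positive probability under $\calD_Z$,
\[\Pr_{\calD_Z}[\bS=S\mid\bJ=J]\le\frac{4K}{\rho_r}\,\mu_Z(S)\qquad\text{and}\qquad\Pr_{\calD_Z}[\bi=a\mid\bJ=J]\le\frac{4K}{\rho_r|Z|},\]
as claimed.

Put $K'=K^{2^{r+5}}$, which is at least $4K/\rho_r$. Since $|Z|\le q^{j-r}$, the induction hypothesis gives a protocol for $\calD_Z$ with parameters $K'$ and $j-r$. When the announced sample $\bi'$ lies in $Z$, the players run this protocol with fresh randomness. They need not know whether $\mathcal E_Z$ has occurred. Conditioned on $\mathcal E_Z$, they catch $(\bS,\bJ)$ with probability at least $(K')^{-256^{j-r}}$.\medskip

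\noindent\emph{Parameters.}
Let $\Lambda=K^{256^j/4}$. Because $2^{r+5}\le256^r/4$ for $r\ge1$, we have $(K')^{256^{j-r}}\le\Lambda$. Also, $\rho_r/4\ge1/K'\ge1/\Lambda$. So on a branch that stops by Rule 2, the probability of success is at least $2/\Lambda^2$. The same holds for Rule 1, as $K^{-2}\ge2/\Lambda^2$. The overall probability of success is therefore at least $\Lambda^{-2}\ge K^{-256^j}$. The total length is at most
\[q^3K^{40\cdot2^j}+1+q^3\Lambda\le q^3K^{256^j},\]
which completes the induction.
\end{proof}

\section{Barriers to Stronger Upper Bounds}\label{sec:barriers}

Two questions stand out. Can the slack be removed for every $k$? And with constant slack and constant gap, do quasi-polynomially or even polynomially many queries suffice? We end by describing what stands in the way of some natural improvements.

Scan protocols cannot remove the slack by themselves. A scan protocol of length $\ell$ communicates $O(\ell\log N)$ bits. Babai, Frankl and Simon \cite{BFS86} gave a product distribution on pairs of subsets of $[N]$ under which deciding disjointness with a small constant error takes $\Omega(\sqrt N)$ bits. Taking $N=2k$ shows that Lemma~\ref{lem:closed} is false without the assumption that Bob's sets are closed.

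The exponent $1/\log\log k$ has a single source. Each time the protocol of Lemma~\ref{lem:bounded} shrinks its universe by a factor of $q$, it raises $K$ to a constant power. We do not know whether this loss is necessary.

Finally, the adaptivity in Theorem~\ref{thm:main} cannot be avoided. The construction of \cite{PRW22,CDLNS24} continues to work with a constant fraction of extra variables.

\begin{lemma}\label{lem:nonadaptive}
Every non-adaptive $(k,1.25k,0.05,0.2)$-tester makes $2^{\Omega(\sqrt k)}$ queries.
\end{lemma}

The short verification is in Appendix~\ref{app:four}. For this one problem, then, adaptivity reduces the number of queries from $2^{\Omega(\sqrt k)}$ to $2^{k^{o(1)}}$.

\begin{thebibliography}{CDLNS24}

\bibitem[ABS15]{ABS15} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62(5), 2015.

\bibitem[BCELR19]{BCELR19} E.~Blais, C.~Canonne, T.~Eden, A.~Levi and D.~Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. \emph{ACM Trans. Comput. Theory}, 11(4), 2019.

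\bibitem[BFS86]{BFS86} L.~Babai, P.~Frankl and J.~Simon. Complexity classes in communication complexity theory. In \emph{FOCS}, 1986.

\bibitem[Bla09]{Bla09} E.~Blais. Testing juntas nearly optimally. In \emph{STOC}, 2009.

\bibitem[CDLNS24]{CDLNS24} X.~Chen, A.~De, Y.~Li, S.~Nadimpalli and R.~Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. In \emph{SODA}, 2024.

\bibitem[CP23]{CP23} X.~Chen and S.~Patel. New lower bounds for adaptive tolerant junta testing. In \emph{FOCS}, 2023. arXiv:2304.10647.

\bibitem[CPS25]{CPS25} X.~Chen, S.~Patel and R.~Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

\bibitem[DMN19]{DMN19} A.~De, E.~Mossel and J.~Neeman. Junta correlation is testable. In \emph{FOCS}, 2019.

\bibitem[FKRSS04]{FKRSS04} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra and A.~Samorodnitsky. Testing juntas. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

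\bibitem[HR10]{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[ITW21]{ITW21} V.~Iyer, A.~Tal and M.~Whitmeyer. Junta distance approximation with sub-exponential queries. In \emph{CCC}, 2021.

\bibitem[Kol11]{Kol11} A.~Kolla. Spectral algorithms for unique games. \emph{Comput. Complexity}, 20(2), 2011.

\bibitem[NP24]{NP24} S.~Nadimpalli and S.~Patel. Optimal non-adaptive tolerant junta testing via local estimators. In \emph{STOC}, 2024.

\bibitem[PRR06]{PRR06} M.~Parnas, D.~Ron and R.~Rubinfeld. Tolerant property testing and distance approximation. \emph{J. Comput. Syst. Sci.}, 72(6), 2006.

\bibitem[PRW22]{PRW22} R.~K.~S.~Pallavoor, S.~Raskhodnikova and E.~Waingarten. Approximating the distance to monotonicity of Boolean functions. \emph{Random Structures \& Algorithms}, 60(2), 2022.

\bibitem[Sa\u g18]{Sag18} M.~Sa\u glam. Near log-convexity of measured heat in (discrete) time and consequences. In \emph{FOCS}, 2018.

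\bibitem[Ste10]{Ste10} D.~Steurer. \emph{On the Complexity of Unique Games and Graph Expansion}. PhD thesis, Princeton University, 2010.

\bibitem[TY26]{TY26} A.~Tal and W.~Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

\end{thebibliography}

\appendix

\section{Missing Proofs from Section 2}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Put $\zeta=\eps^2/(4k)$, $\tau=\zeta^2/(200k)$ and $N=\lceil(40k/\tau)^2\rceil$. For a variable $v$, let
\[I_v=\sum_{U\ni v,\ |U|\le4k}\widehat f(U)^2,\]
so that $\sum_vI_v\le4k$. Call $v$ \emph{heavy} if $I_v\ge\tau$, and \emph{light} otherwise. We consider three events.
\begin{enumerate}
\item \emph{No block contains two heavy variables.} There are at most $4k/\tau$ heavy variables, so this fails with probability at most $(4k/\tau)^2/N\le0.01$.
\item \emph{In every block, the sum of $I_v$ over the light variables is at most $\zeta$.} The squares of these $N$ sums have expected total at most $4k\tau+16k^2/N$. By Markov's inequality, the event fails with probability at most $(4k\tau+16k^2/N)/\zeta^2\le0.03$.
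\item \emph{The sets $U$ with $|U|>4k$ that meet at most $2k$ blocks have total Fourier weight at most $\eps^2/2$.} A fixed set of size more than $4k$ meets at most $2k$ blocks with probability at most $\binom N{2k}(2k/N)^{4k}\le(2ek/N)^{2k}\le2ek/N$. So this fails with probability at most $4ek/(N\eps^2)\le0.01$.
\end{enumerate}
Suppose that all three events hold, and let $|J|\le2k$. Let $U_J$ be the set of heavy variables in the blocks of $J$. Then $|U_J|\le|J|$. Every Fourier term of $E_Jf-\E[f\mid x_{U_J}]$ lies within the blocks of $J$ and contains a light variable. The terms of size at most $4k$ have total weight at most $2k\zeta=\eps^2/2$ by the second event. The others have total weight at most $\eps^2/2$ by the third. Hence $\|E_Jf-\E[f\mid x_{U_J}]\|_2\le\eps$, and so $\|E_Jf\|_1\le\corr_{|J|}(f)+\eps$.
\end{proof}

\section{Missing Proofs from Section 4}\label{app:four}

\begin{proof}[Proof of Lemma~\ref{lem:nonadaptive}]
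Let $k$ be large, $n=2k$ and $t=\sqrt k/20$. Choose a uniformly random set $A\subseteq[n]$ of size $k$, and let $B$ be its complement. Let $h(x_A)$ be the sign of $\sum_{v\in A}x_v$ when this sum exceeds $t$ in absolute value, and $0$ otherwise. By the central limit theorem, $\Pr[h=0]\le0.05$. Let $g:\{\pm1\}^B\to\{\pm1\}$ be uniformly random, and define
\[f_{\mathrm{YES}}=g\cdot|h|+\mathbf 1[h=0]\qquad\text{and}\qquad f_{\mathrm{NO}}=g\cdot h+\mathbf 1[h=0].\]
The function $f_{\mathrm{YES}}$ is always $0.05$-close to the $k$-junta $g$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $v\in B$ satisfies $\|\E[g\mid x_{B\setminus\{v\}}]\|_1\le0.51$. Assume this, and let $|U|\le1.25k$. Then
\[\big\|\E[f_{\mathrm{NO}}\mid x_U]\big\|_1\le0.05+\big\|\E[g\mid x_{U\cap B}]\big\|_1\cdot\big\|\E[h\mid x_{U\cap A}]\big\|_1.\]
Both factors are at most $1$. If $B\not\subseteq U$, the first is at most $0.51$. Otherwise $|U\cap A|\le k/4$. The function $h$ is symmetric and has mean zero, so at most a quarter of its Fourier weight then lies on subsets of $U\cap A$, and the second factor is at most $1/2$. In both cases the correlation is at most $0.56$. So $f_{\mathrm{NO}}$ is $0.22$-far from all $1.25k$-juntas.

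Now fix any $Q$ query points. Call a pair of them \emph{revealing} if the two points agree on $B$ and $h$ takes opposite nonzero values on them. The points of a revealing pair differ in more than $t$ coordinates, all of which lie in $A$. So a revealing pair exists with probability at most $Q^22^{-t}$ over the choice of $A$. If there is none, then $h$ takes at most one nonzero value on each group of queries with the same restriction to $B$. This value can be absorbed into the random sign that $g$ assigns to the group, so the answers have the same distribution for $f_{\mathrm{YES}}$ and $f_{\mathrm{NO}}$. By Yao's principle, a tester needs $Q^22^{-t}\ge1/3-o(1)$.
\end{proof}

\end{document}
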